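# A Lower Bound for the Convergence Rate of Quasilinearization in the Optimal Boundary Control of Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasilinearization for box-constrained boundary control of a semilinear parabolic equation is known to converge at least linearly on short time intervals. We show that this order cannot be improved for any individual problem, apart from degenerate cases. The nonlinearity is assumed to have bounded first and second derivatives, the second being Lipschitz. Local superlinear convergence then forces the product of the tracking residual and the second derivative to vanish throughout the domain, at almost all times when the control is unconstrained on some boundary patch. No fixed finite rank correction of the subproblems removes this obstruction. We identify a number $\rho$ which, when less than one, is the exact worst-case local convergence factor. If $0<\rho<1$ and strict complementarity holds, it is attained from all nearby starting guesses outside a Lipschitz hypersurface. On a short interval of length $T$, $\rho$ has exact order $T^{5/2}$, provided zero lies strictly between the control bounds and the data are continuous and nondegenerate at one boundary point.

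**Keywords:** Quasilinearization; Optimal Boundary Control; Gauss-Newton Method; Lower Bounds; Unique Continuation

## 1. Introduction

Solution methods for nonlinear control problems differ in how much of the nonlinearity their subproblems retain. SQP methods keep the second derivative of the Lagrangian and converge quadratically under second order conditions [2] [3]. Quasilinearization, which goes back to Bellman and Kalaba [4], keeps only the linearized state equation. Dehghan Nayyeri and Vahidian Kamyad [1] apply it to the problem

$$\min_{a\le u\le b}\ J(y,u)=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(\Sigma)}^2,\tag{1.1}$$

$$y_t+Ay=f(t,x,y)\ \text{in }Q,\qquad \partial_{\nu A}y+cy=u\ \text{on }\Sigma,\qquad y(0)=y_0 .\tag{1.2}$$

They obtain at least linear convergence for small $T$; see [5] for a related result on ordinary differential equations. They remark that the convergence need not be faster, but report a cubic rate in their example. We ask for which problems it can be faster.

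For a formal explanation, note that the method is of Gauss-Newton type. In finite dimensions its factor is governed by the neglected part of the Hessian [6] [7]. That part is a sum of residuals times curvatures, and the terms can cancel. For the residual vector $(x,\,x^2+1,\,x^2-1)$ the Gauss-Newton map is $x\mapsto 4x^3/(1+8x^2)$, which is cubically convergent.

For (1.1) the neglected part at a stationary point $(\bar y,\bar p,\bar u)$ is

$$\int_Q \bar p\,f_{yy}(t,x,\bar y)\,z\,z'\,dx\,dt,$$

where $z,z'$ solve the linearized equation. These solutions are generated from a part of the boundary only, so there might seem to be much room for cancellation. We prove that there is none at the times when the control is free on some boundary patch. Under Assumptions (A1)-(A3) below, the results are as follows.

1) The method is locally superlinear exactly when the number $\rho$ in (3.3) is zero. If $\rho<1$, it is the exact worst-case local factor. Strict complementarity is not needed (Theorem 2).

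2) If $\rho=0$, then $(\bar y-y_d)f_{yy}(\cdot,\bar y)=0$ in all of $\Omega$ at almost every free time. Suppose that a fixed pointwise weight and a fixed finite rank term are added to the subproblems. Then $\rho=0$ forces the weight to equal that of SQP at those times (Theorem 3).

3) If $0<\rho<1$ and strict complementarity holds, all nearby starting guesses outside a Lipschitz hypersurface give the factor $\rho$ (Theorem 4).

4) On short intervals, with zero strictly between the bounds, $\rho=O(T^{5/2})$. The exponent is exact for data that are continuous and nondegenerate at a boundary point (Theorem 5).

The analyses [6] [7] express the factor through the neglected term in finite dimensions, and [1] [5] bound it from above. We know of no earlier result that excludes its vanishing, problem by problem, in boundary control.

The main tool is a completeness theorem for products of two forward solutions. Such theorems are basic in inverse problems [8]. The closest we know is Theorem 1.3 of [9], which treats products of a forward and a backward solution of the constant coefficient heat equation with partial boundary data. Our proof applies unique continuation to a linear version of Lions' kernel equation [10, Ch. III]. Continuation of kernels in two sets of space variables is also used in recent work on elliptic inverse problems [11] [12]. Theorem 2 adapts the classical monotonicity of norm quotients in the power method, and Theorem 4 uses the standard technique of invariant cones.

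Section 2 collects linear estimates, and Section 3 defines the method. Section 4 proves the completeness theorem. Section 5 establishes the convergence rates, and Section 6 treats the short intervals of the consecutive method. Section 7 gives two examples.

## 2. The State Equation

Let $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ products and norms, and $\mathcal By=\partial_{\nu A}y+cy$. The arguments $(t,x)$ of $f$ are suppressed.

- **(A1)** $\Omega\subset\mathbb R^k$, $k\ge2$, is a bounded connected Lipschitz domain. The operator $Ay=-\sum\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with $a_{ij}=a_{ji}\in C^1(\mathbb R^k)$.
- **(A2)** The functions $c,a,b,y_0,y_d$ and $f(\cdot,\cdot,0)$ are bounded and measurable, $a\le b$, and $\alpha>0$.
- **(A3)** $f$ is measurable in $(t,x)$ and $C^2$ in $y$. The derivatives $f_y,f_{yy}$ are bounded, and $f_{yy}$ is uniformly Lipschitz in $y$.

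The Lipschitz condition on $f_{yy}$ is not assumed in [1].

For $q\in L^\infty(Q)$ consider the weak solution of

$$z_t+Az-qz=g,\qquad \mathcal Bz=v,\qquad z(0)=z_0.\tag{2.1}$$

Let $G(t,s)$ be the evolution operator for $g=v=0$. Let $Sv$ be the solution for $g=z_0=0$. The operator $S:L^2(\Sigma)\to L^2(Q)$ is compact. Its adjoint maps $g$ to the trace of the solution of $-P_t+AP-qP=g$, $\mathcal BP=0$, $P(T)=0$.

**Lemma 1** *Let $\gamma(\tau,x)=C\tau^{-k/2}e^{-|x|^2/(C\tau)}$, where $C$ depends on $\Omega,A,\|q\|_\infty,\|c\|_\infty$ and an upper bound for $T$. The kernel of $G(t,s)$ is bounded by $\gamma(t-s,x-x')$, and*

$$|z(t,x)|\le\int_\Omega\gamma(t,x-x')|z_0|\,dx'+\int_0^t\Big(\int_\Omega\gamma(t-s,x-x')|g|\,dx'+\int_{\partial\Omega}\gamma(t-s,x-x')|v|\,dx'\Big)ds.\tag{2.2}$$

*The same holds for the backward problem. Moreover, for every $\eta>0$,*

$$\|S\|^2\le CT^{3/2},\qquad \|Sv\|_\infty\le\eta\|v\|_\infty+C_\eta\|v\|.\tag{2.3}$$

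**Proof** By the comparison principle, $G$ is dominated by the semigroup with constant potential $\|q\|_\infty$ and Robin coefficient $-\|c\|_\infty$. Robin semigroups with bounded coefficients on bounded Lipschitz domains have Gaussian kernel bounds [13, Theorem 1.1]. Duhamel's formula gives (2.2) for $v=0$, in both time directions.

For a bounded source the majorant is continuous up to the boundary, so it also bounds the trace. The term with $v$ follows by duality.

Finally, $\int_\Omega\gamma(\tau,\cdot)\le C$ and $\int_{\partial\Omega}\gamma(\tau,x-\cdot)\le C\tau^{-1/2}$. Schur's test gives the first estimate in (2.3). Splitting the time integral at a small value of $t-s$ gives the second. ∎

We use two classical facts. They hold in any dimension, for symmetric elliptic $C^1$ coefficients and bounded $q$. Here $W^{2,1}$ means that two space derivatives and one time derivative lie in $L^2$.

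**(R)** Weak solutions of $\pm z_t+Az-qz=g\in L^2_{loc}$ lie in $W^{2,1}_{loc}$. For $O'\Subset O$ they satisfy $\|z\|_{W^{2,1}(O')}\le C(\|z\|_{L^2(O)}+\|g\|_{L^2(O)})$ [14]. In particular, the solutions of the homogeneous equation form a closed subspace of $L^2(O)$.

**(UC)** Let $D$ be open and connected, and let $z\in W^{2,1}_{loc}((s_1,s_2)\times D)$ solve the homogeneous equation. If $z$ vanishes on $(s_1,s_2)\times\omega$ for a nonempty open $\omega\subset D$, then $z=0$ [15, Theorem 1.1].

## 3. The Optimality System

Let $\pi(\xi)=\min\{b,\max\{a,\xi\}\}$. A *stationary point* is a triple $(\bar y,\bar p,\bar u)$ satisfying (1.2) and

$$-\bar p_t+A\bar p=f_y(\bar y)\bar p+y_d-\bar y,\qquad\mathcal B\bar p=0,\qquad\bar p(T)=0,\qquad\bar u=\pi(\bar p/\alpha).\tag{3.1}$$

Every local minimizer gives such a triple. By Lemma 1 the three functions are bounded and $|\bar p|\le C(T-t)$. Fix a stationary point and put

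$$q=f_y(\bar y),\qquad w=\bar p f_{yy}(\bar y),\qquad\zeta=\bar p|_\Sigma/\alpha .$$

A *correction* is an operator $My=my+\sum_{i=1}^{\ell}\pm(y,\psi_i)\psi_i$ on $L^2(Q)$ with $m,\psi_i\in L^\infty(Q)$ and $I+M\ge0$. Given $y^{n-1}\in L^\infty(Q)$, let $(y^n,u^n)$ minimize

$$J(y,u)+\tfrac12\big(M(y-y^{n-1}),y-y^{n-1}\big)$$

subject to $a\le u\le b$ and to (1.2) with $f(y)$ replaced by $f(y^{n-1})+f_y(y^{n-1})(y-y^{n-1})$. The method of [1] is the case $M=0$. At the stationary point, the SQP subproblem has the weight $m=-w$.

The subproblem is strictly convex. Its solution is bounded and is characterized by

$$-p^n_t+Ap^n=f_y(y^{n-1})p^n+y_d-y^n-M(y^n-y^{n-1}),\qquad u^n=\pi(p^n/\alpha),\tag{3.2}$$

with $\mathcal Bp^n=0$ and $p^n(T)=0$. Hence $\bar y$ is a fixed point.

The critical cone $\mathcal C$ consists of the $v\in L^2(\Sigma)$ with $v\ge0$ where $\bar u=a$, $v\le0$ where $\bar u=b$, and $v=0$ where $\bar u\ne\zeta$. Define

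$$\langle v,h\rangle=\alpha(v,h)+((I+M)Sv,Sh),\qquad N(v,h)=((w+M)Sv,Sh).$$

The norm $\|v\|_*=\langle v,v\rangle^{1/2}$ is equivalent to the $L^2$ norm, and $N$ is symmetric. Set

$$\rho=\sup\{N(v,h):v,h\in\mathcal C,\ \|v\|_*\le1,\ \|h\|_*\le1\}\ge0.\tag{3.3}$$

**Definition 1** The set $F$ of *free times* is the union of all intervals $(t_1,t_2)$ for which $a<\bar u<b$ a.e. on $(t_1,t_2)\times\Gamma$, for some nonempty relatively open $\Gamma\subset\partial\Omega$.

If $\operatorname{ess\,sup}a<0<\operatorname{ess\,inf}b$, then $F$ contains an interval $(T-\delta,T)$, because $|\bar p|\le C(T-t)$.

**Definition 2** The method is *locally superlinear* at $\bar y$ if for every $\theta>0$ there are $\delta,C>0$ such that $\|y^n-\bar y\|_\infty\le C\theta^n\|y^0-\bar y\|_\infty$ whenever $\|y^0-\bar y\|_\infty\le\delta$.

## 4. Products of Linearized States

In this section $q,w\in L^\infty(Q)$ are arbitrary, and $\Gamma\subset\partial\Omega$ is nonempty and relatively open. Let $X(s_1,s_2)$ be the space of $L^2$ controls supported in $(s_1,s_2)\times\Gamma$.

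**Lemma 2** *Let $R$ be a bounded symmetric operator on $L^2(\Omega)$. Suppose that*

$$\int_{s_1}^{s_2}(wz,z')\,dt+(Rz(s_2),z'(s_2))=0\tag{4.1}$$

*for all $z=Sv$, $z'=Sv'$ with $v,v'\in X(s_1,s_2)$. Then $w=0$ a.e. on $(s_1,s_2)\times\Omega$.*

**Proof** *Step 1: passing to interior sources.* Push the Lipschitz graph of $\partial\Omega$ outward by a small bump supported in $\Gamma$. This gives a connected Lipschitz domain $D\supset\Omega$ with $\omega=D\setminus\overline\Omega\neq\emptyset$ and $\partial\Omega\cap D\subset\Gamma$. Extend $q,w,R$ by zero, and put $c=0$ on the new boundary. For $h\in L^2((s_1,s_2)\times\omega)$, let $z_h$ solve the problem in $D$ with source $h$, homogeneous boundary condition and $z_h(s_1)=0$.

Suppose $(g,\varphi)\in L^2((s_1,s_2)\times\Omega)\times L^2(\Omega)$ is orthogonal to all pairs $(Sv,Sv(s_2))$ with $v\in X(s_1,s_2)$. The backward solution $P$ in $\Omega$ with source $g$ and final value $\varphi$ then has zero trace on $(s_1,s_2)\times\Gamma$. Its extension by zero is therefore the backward weak solution in $D$, with data extended by zero. Hence $(g,z_h)+(\varphi,z_h(s_2))=(P,h)=0$.

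Thus the restriction of $(z_h,z_h(s_2))$ to $\Omega$ is a limit of combinations of such pairs. By continuity, (4.1) holds for $z=z_h$, $z'=z_{h'}$. For the rest of the proof $G$ is the evolution operator in $D$.

*Step 2: the cost-to-go operator vanishes on $\omega$.* For $s_1<t<s_2$ define the weakly continuous family

$$\Pi(t)=G(s_2,t)^*RG(s_2,t)+\int_t^{s_2}G(\tau,t)^*w(\tau)G(\tau,t)\,d\tau .$$

Fix $s\in(s_1,s_2)$ and $\chi\in L^2(\omega)$. In (4.1) take $h$ supported in $(s_1,s)\times\omega$ and $h'=\varepsilon^{-1}1_{(s,s+\varepsilon)}\chi$. Then $z_{h'}$ vanishes before $s$, and $z_{h'}(t)\to G(t,s)\chi$ boundedly for $t>s$ as $\varepsilon\to0$. This gives $(\Pi(s)z_h(s),\chi)=0$.

The states $z_h(s)$ are dense in $L^2(D)$. Indeed, if $\varphi$ is orthogonal to them, then $G(s,\cdot)^*\varphi$ vanishes on $(s_1,s)\times\omega$, and (UC) gives $\varphi=0$. Therefore

$$\Pi(s)\psi=0\ \text{ on }\omega\qquad\text{for all }\psi\in L^2(D),\ s\in(s_1,s_2).\tag{4.2}$$

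*Step 3: the kernel of $\Pi$.* Put

$$\mathcal L=-\partial_t+A_x+A_{x'}-q(t,x)-q(t,x'),\qquad \mathcal O=(s_1,s_2)\times\{(x,x')\in D\times D:x\ne x'\}.$$

Let $R'$ be a bounded operator and $t<\tau$. By Lemma 1, $G(\tau,t)^*R'G(\tau,t)$ is Hilbert-Schmidt. Denote its kernel by $\Psi_{\tau,R'}(t)$. For $t<\sigma<\tau$,

$$\Psi_{\tau,R'}(t)=\big(G(\sigma,t)^*\otimes G(\sigma,t)^*\big)\Psi_{\tau,R'}(\sigma).$$

Approximate $\Psi_{\tau,R'}(\sigma)$ by finite sums of tensor products. Then $\Psi_{\tau,R'}$ is an $L^2$ limit of sums of products $P(t,x)P'(t,x')$ of backward solutions. Each product is annihilated by $\mathcal L$. By (R), $\mathcal L\Psi_{\tau,R'}=0$ for $t<\tau$.

Write $\Psi_\tau=\Psi_{\tau,w(\tau)}$, extended by zero for $t\ge\tau$. Since $w(\tau)$ is a multiplication operator, convolving two Gaussian bounds gives

$$|\Psi_\tau(t,x,x')|\le C(\tau-t)^{-k/2}e^{-|x-x'|^2/(C(\tau-t))}.\tag{4.3}$$

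On compact subsets of $\mathcal O$ this is $O((\tau-t)^2)$, uniformly in $\tau$. Multiply $\Psi_\tau$ by a time cutoff that falls from one to zero on $(\tau-2\varepsilon,\tau-\varepsilon)$. The product solves the equation with a right side that is locally $O(\varepsilon)$. Letting $\varepsilon\to0$ in (R) shows that $\mathcal L\Psi_\tau=0$ in all of $\mathcal O$.

The kernels can be chosen jointly measurable. By (4.3), the function

$$\Psi=\Psi_{s_2,R}+\int_{s_1}^{s_2}\Psi_\tau\,d\tau$$

is integrable on $D\times D$ for a.e. $t$ and is the kernel of $\Pi(t)$. On each $O\Subset\mathcal O$, the integral is a Bochner integral of a bounded family in the closed subspace of solutions in $L^2(O)$. Hence $\Psi\in W^{2,1}_{loc}(\mathcal O)$ and $\mathcal L\Psi=0$ there.

*Step 4: continuation.* By (4.2), $\Psi$ vanishes for $x\in\omega$. The diagonal has codimension $k\ge2$, so its complement in $D\times D$ is connected. Applying (UC) in $2k$ space variables gives $\Psi=0$ in $\mathcal O$. The diagonal is a null set, so $\Pi(t)=0$ for a.e. $t$, and then for all $t$ by continuity. For $t<t'$ it follows that

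$$\int_t^{t'}(w(\tau)G(\tau,t)\psi,G(\tau,t)\chi)\,d\tau=(\Pi(t)\psi,\chi)-(\Pi(t')G(t',t)\psi,G(t',t)\chi)=0 .$$

Divide by $t'-t$ and let $t'\downarrow t$. Lebesgue's differentiation theorem gives $(w(t)\psi,\chi)=0$ for a.e. $t$. Letting $\psi,\chi$ range over a countable dense set gives $w=0$. ∎

**Theorem 1** *If the form $E(v,v')=\int_Qw\,Sv\,Sv'$ has finite rank on $X(t_1,t_2)$, then $w=0$ a.e. on $(t_1,t_2)\times\Omega$.*

**Proof** The rank of $E$ on $X(s,t_2)$ is a nonincreasing integer function of $s$, so it has finitely many jumps. It suffices to prove that $w=0$ on $(s_1,s_2)\times\Omega$ whenever the rank has the same value $r$ at $s_1$ and $s_2$.

Choose $h_1,\dots,h_r\in X(s_2,t_2)$ with $E(h_i,h_j)=\epsilon_i\delta_{ij}$, $\epsilon_i=\pm1$. The rank on $X(s_1,t_2)$ is also $r$, so $E$ vanishes on the $E$-orthogonal complement of the $h_i$ in that space. Thus

$$E(v,v')=\sum_i\epsilon_iE(v,h_i)E(v',h_i),\qquad v,v'\in X(s_1,t_2).$$

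For $v\in X(s_1,s_2)$ we have $Sv(t)=G(t,s_2)Sv(s_2)$ when $t>s_2$, while $Sh_i$ vanishes before $s_2$. Hence $E(v,h_i)=(Sv(s_2),\varphi_i)$ for some $\varphi_i\in L^2(\Omega)$ independent of $v$. The last display therefore gives (4.1) with

$$R=\int_{s_2}^TG(t,s_2)^*w(t)G(t,s_2)\,dt-\sum_i\epsilon_i(\cdot,\varphi_i)\varphi_i ,$$

and Lemma 2 applies. ∎

## 5. The Quasilinearization Method

We return to the notation of Section 3. For two runs of the method, marked without and with a tilde, let $Y^n,P^n,U^n$ be the differences of the states, costates and controls. Put

$$\Lambda^n=\alpha U^n-P^n|_\Sigma,\qquad s_n=\|Y^n\|_\infty,\qquad e_n=\|U^n\|_* .$$

Since $\pi$ is nondecreasing and 1-Lipschitz, $\alpha|U^n|\le|P^n|$ and $\Lambda^nU^n\le0$ on $\Sigma$.

**Lemma 3** *If both runs start within a sufficiently small $L^\infty$ distance $\delta$ of $\bar y$, then*

$$e_1\le C\|Y^0\|,\qquad s_1+\|P^1\|_\infty+\|U^1\|_\infty\le C\big(\|(w+M)Y^0\|_\infty+\delta s_0\big),\tag{5.1}$$

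$$\|Y^1-SU^1\|_\infty\le C\delta s_0,\qquad\langle U^1,h\rangle=((w+M)Y^0,Sh)+(\Lambda^1,h)+O(\delta s_0\|h\|_*)\tag{5.2}$$

*for all $h\in L^2(\Sigma)$.*

**Proof** Subtracting the two systems gives

$$Y^1_t+AY^1-qY^1=g,\qquad -P^1_t+AP^1-qP^1=-(I+M)Y^1+(w+M)Y^0+g',$$

with $\mathcal BY^1=U^1$, $\mathcal BP^1=0$ and $Y^1(0)=P^1(T)=0$. Let $\delta'=\delta+\|\tilde y^1-\bar y\|_\infty+\|\tilde p^1-\bar p\|_\infty$. By (A3) and the mean value theorem,

$$|g|\le C\delta'(|Y^1|+|Y^0|),\qquad|g'|\le C\delta'(|P^1|+|Y^0|).$$

The formula for $S^*$ gives the identity

$$\langle U^1,h\rangle=(\Lambda^1,h)+\big((w+M)Y^0+g'-(I+M)(Y^1-SU^1),\,Sh\big).\tag{5.3}$$

Here $Y^1-SU^1$ is bounded by $Cg$ in the $L^2$ and $L^\infty$ norms. Taking $h=U^1$ and using the two equations, we obtain

$$\|U^1\|+\|Y^1\|+\|P^1\|\le C\big(\|(w+M)Y^0\|+\|g\|+\|g'\|\big).$$

By Lemma 1,

$$\alpha\|U^1\|_\infty\le\|P^1\|_\infty\le C\big(s_1+\|(w+M)Y^0\|_\infty+\|g'\|_\infty\big),\qquad s_1\le\eta\|U^1\|_\infty+C_\eta\|U^1\|+C\|g\|_\infty .$$

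With $\eta$ small, these show that the preceding $L^2$ estimate also holds with all norms replaced by $L^\infty$ norms. If $\delta'$ is small, the terms of $g,g'$ containing $Y^1,P^1$ can be absorbed. This gives (5.1) and, by (5.3), also (5.2), with $\delta'$ in place of $\delta$.

When the second run is the constant run at $\bar y$, we have $\delta'=\delta$. That case shows $\delta'\le C\delta$ in general. ∎

Apply the lemma at successive steps. For each $\eta>0$, while the runs are close enough to $\bar y$, (2.3) and (5.2) give

$$s_n\le\eta s_{n-1}+C_\eta e_n .\tag{5.4}$$

For $n\ge2$, if $\delta$ bounds their distance from $\bar y$ at step $n-2$, then

$$\langle U^n,h\rangle=N(U^{n-1},h)+(\Lambda^n,h)+O(\delta s_{n-2}\|h\|_*).\tag{5.5}$$

The next lemma replaces strict complementarity. Let $d_a=|\zeta-a|$ and $d_b=|\zeta-b|$, and put

$$d_\delta=d_a1_{\{d_a\le\delta\}}+d_b1_{\{d_b\le\delta\}},\qquad\mu_0(\delta)=|\{0<d_a\le\delta\}|+|\{0<d_b\le\delta\}|,\qquad\mu_1(\delta)=\frac1\delta\int_\Sigma d_\delta .$$

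Then $\mu_1(\delta)\le\mu_0(\delta)\to0$ as $\delta\to0$. For a function $\xi$ on $\Sigma$, write $U_\xi=\pi(\zeta+\xi)-\pi(\zeta)$ and $\Lambda_\xi=\alpha(U_\xi-\xi)$.

**Lemma 4** *Let $\|\xi\|_\infty,\|\xi'\|_\infty\le\delta$.*

*(i) $|U_\xi|\le\delta$ and $|\Lambda_\xi|\le\alpha\delta$. Outside a set of measure at most $\mu_0(\delta)$, $U_\xi$ is the pointwise projection of $\xi$ onto $\mathcal C$. In particular, $\operatorname{dist}(U_\xi,\mathcal C)=o(\delta)$, and $(\Lambda_\xi,h)\ge-o(\delta)$ for each fixed $h\in\mathcal C$.*

*(ii) $(\Lambda_\xi,U_{\xi'})\ge-4\alpha\delta^2\mu_1(\delta)$.*

*(iii) If $0<\delta_{j+1}\le\kappa\delta_j$ with $\kappa<1$, then $\sum_{j\ge1}\mu_1(\delta_j)\le\mu_0(\delta_1)/(1-\kappa)$.*

**Proof** The number $U_\xi$ lies between $0$ and $\xi$, which gives the two bounds in (i).

Replace $a$ by $\zeta$ where $d_a\le\delta$, and $b$ by $\zeta$ where $d_b\le\delta$. The new bounds are still ordered, and $\pi$ changes by at most $d_\delta$. Denote the new quantities by $\hat U_\xi,\hat\Lambda_\xi$. Each new bound either equals $\zeta$ or is farther than $\delta$ from it. So at each point $\hat U_\xi$ is the projection of $\xi$ onto one of the cones $\mathbb R$, $[0,\infty)$, $(-\infty,0]$, $\{0\}$, and the cone does not depend on $\xi$. Consequently $\hat\Lambda_\xi h\ge0$ for every $h$ in that cone.

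Where $d_\delta=0$ nothing has changed, and the cone is the one defining $\mathcal C$. This proves (i).

We have $\hat\Lambda_\xi\hat U_{\xi'}\ge0$, $|U_{\xi'}-\hat U_{\xi'}|\le2d_\delta$ and $|\Lambda_\xi-\hat\Lambda_\xi|\le2\alpha d_\delta$. Hence $\Lambda_\xi U_{\xi'}\ge-4\alpha\delta d_\delta$, which gives (ii).

For (iii), integrate the inequality $\sum_{j:\,\delta_j\ge d}d/\delta_j\le(1-\kappa)^{-1}1_{\{0<d\le\delta_1\}}$ with $d=d_a$ and $d=d_b$. ∎

In the next two theorems the second run is the constant one. Thus $Y^n=y^n-\bar y$, and Lemma 4 applies to $U^n,\Lambda^n$ with $\xi=P^n/\alpha$.

**Theorem 2** *(a) If $\rho<\theta<1$, there are $\delta,C>0$ such that $s_n\le C\theta^ns_0$ whenever $s_0\le\delta$.*

*(b) If $0<\theta<\min\{\rho,1\}$, there are $\delta,C>0$ and a nonempty open cone $\mathcal K\subset L^\infty(Q)$ such that*

$$\|y^n-\bar y\|_{L^2(Q)}\ge C^{-1}\theta^n\|y^0-\bar y\|_\infty\tag{5.6}$$

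*whenever $y^0-\bar y\in\mathcal K$ and $s_0,\dots,s_n\le\delta$.*

*Hence the method is locally superlinear at $\bar y$ if and only if $\rho=0$. If $0<\rho<1$, then (5.6) holds for all $n$ for every sufficiently small $y^0-\bar y\in\mathcal K$.*

**Proof** (a) Taking $h=U^n$ in (5.5) gives

$$e_n^2\le N(U^{n-1},U^n)+O(s_{n-2}^3).\tag{5.7}$$

By (5.1) and Lemma 4(i), both controls have norm $O(s_{n-2})$ and lie within $o(s_{n-2})$ of $\mathcal C$. So $e_n^2\le\rho e_{n-1}e_n+o(s_{n-2}^2)$, and therefore $e_n\le\rho e_{n-1}+o(s_{n-2})$.

Take $\eta=\theta/2$ in (5.4) and put $V_n=e_n+\frac{\theta-\rho}{C_\eta}s_{n-1}$. Then $V_n\le\theta V_{n-1}$ whenever $s_{n-2}$ is small. Since $V_1\le Cs_0$ and $s_{n-2}\le CV_{n-1}$, smallness persists by induction. This proves (a).

(b) Choose $\theta<\kappa<\kappa'<\min\{\rho,1\}$. By truncation there are bounded $v,h\in\mathcal C$ of unit $*$-norm with $N(v,h)>\kappa'$. For $0<\beta<\|Sv\|_\infty/2$ let

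$$\mathcal K=\{Y:\|Y-tSv\|_\infty<\beta t\ \text{ for some }t>0\}.\tag{5.8}$$

Then $s_0$ is comparable to $t$. Below, $\varepsilon$ denotes quantities that can be made arbitrarily small by decreasing $\beta$ and $\delta$.

*The first two steps.* Test (5.2) with $h$ and with $U^1$, and test (5.5) for $n=2$ with $v$. By Lemma 4(i),

$$e_1\ge(\kappa'-\varepsilon)t,\qquad e_1^2\le tN(v,U^1)+\varepsilon te_1,\qquad e_2\ge N(U^1,v)-\varepsilon t .$$

Thus $e_1\ge\kappa t$, and the ratios $r_n=e_n/e_{n-1}$ satisfy $r_2\ge\kappa$. Put $\eta=\theta/2$. Choose $L\ge2C_\eta/\theta$, independent of $\beta$ and $\delta$, such that $s_0\le Le_1$ and $s_1\le Le_2$.

*The induction.* Let $\nu\ge2$ and $s_0,\dots,s_\nu\le\delta$. Assume $r_n\ge\theta$ for $2\le n\le\nu$ and $s_{n-1}\le Le_n$ for $1\le n\le\nu$.

For $2\le n\le\nu$, (5.1) bounds $\|P^{n\pm1}\|_\infty/\alpha$ by $Cs_{n-2}$, and hence by $\delta_n:=C_1e_{n-1}$ with a fixed constant $C_1$. Test (5.5) at step $n+1$ with $U^{n-1}$. The symmetry of $N$, (5.7) and Lemma 4(ii) give

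$$e_{n+1}e_{n-1}\ge e_n^2-Ce_{n-1}^2\big(\delta_n+\mu_1(\delta_n)\big).$$

Dividing by $e_ne_{n-1}$ and using $r_n\ge\theta$, we get

$$r_{n+1}\ge r_n-C\big(\delta_n+\mu_1(\delta_n)\big).\tag{5.9}$$

Let $j$ be the last index in $[2,\nu]$ with $r_j\ge\kappa$. For $j<n<\nu$ we have $\delta_{n+1}/\delta_n=r_n<\kappa$. Also every $\delta_n$ is at most $C\delta$. Sum (5.9) from $j$ to $\nu$, treating the term $n=j$ separately and using Lemma 4(iii) for the others. This gives

$$r_{\nu+1}\ge\kappa-C\big(\delta+\mu_0(C\delta)\big)\ge\theta$$

for small $\delta$, with $C$ independent of $\nu$. By (5.4),

$$s_\nu\le(\eta L+C_\eta)e_\nu\le\theta Le_\nu\le Le_{\nu+1}.$$

The induction is complete. Finally, (5.1) gives $C\|Y^n\|\ge e_{n+1}\ge\theta^ne_1$, which proves (5.6). The last two assertions follow from (a) and (b). ∎

**Theorem 3** *If the method is locally superlinear at $\bar y$, then*

$$m=-\bar p\,f_{yy}(\bar y)\quad\text{a.e. on }F\times\Omega .$$

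*In particular, let $m=0$, with any finite rank part in $M$. Then $\rho>0$ and Theorem 2(b) applies, unless*

$$(\bar y-y_d)\,f_{yy}(\bar y)=0\quad\text{a.e. on }F\times\Omega .\tag{5.10}$$

*If almost every time is free and $M$ is multiplication by $m$, then either $\rho>0$, or $s_n\le Cs_{n-1}^2$ near $\bar y$.*

**Proof** By Theorem 2, local superlinearity means $\rho=0$. Take $(t_1,t_2)$ and $\Gamma$ as in Definition 1. The linear space $X(t_1,t_2)$ lies in $\mathcal C$. Since $N\le0$ on this space, changing the sign of one argument gives $N=0$ there.

So the form $\int_Q(w+m)Sv\,Sh$ has finite rank on $X(t_1,t_2)$. Theorem 1 gives $w+m=0$ on $(t_1,t_2)\times\Omega$. Countably many such intervals cover $F$.

If $m=0$, then at almost every point of $F\times\Omega$ either $f_{yy}(\bar y)=0$ or $\bar p=0$. Since $\bar p\in W^{2,1}_{loc}$, both $\bar p_t$ and $A\bar p$ vanish a.e. on $\{\bar p=0\}$. By (3.1), $\bar y=y_d$ a.e. on that set. This proves (5.10).

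In the last case $\rho=0$ gives $w+M=0$, and (5.1) with $\delta=s_{n-1}$ gives the quadratic estimate. ∎

The degenerate case can often be excluded from the data alone.

**Corollary 1** *Let $m=0$ and $\operatorname{ess\,sup}a<0<\operatorname{ess\,inf}b$. Suppose that $f=f(y)$, that $f''$ has at most countably many zeros, and that $f$ and $f''$ have no common zero. Suppose also that $y_d\in W^{2,1}_{loc}(Q)$ and $\partial_ty_d+Ay_d\ne f(y_d)$ a.e. Then $\rho>0$ at every stationary point, whatever $T$, $\alpha$ and $y_0$ are.*

**Proof** The derivatives of $\bar y$ and $y_d$ agree a.e. on $\{\bar y=y_d\}$, so this set is null. If $\rho=0$, then (5.10) gives $f''(\bar y)=0$ a.e. on some cylinder $(T-\delta,T)\times\Omega$. There $\bar y$ takes countably many values, so its first derivatives vanish a.e. and it is constant. By (1.2), this constant is also a zero of $f$, a contradiction. ∎

**Theorem 4** *Suppose $0<\rho<1$ and $\zeta\notin\{a,b\}$ a.e. on $\Sigma$. For all $y^0$ in an $L^\infty$ neighborhood of $\bar y$, except those in a subset of a Lipschitz hypersurface,*

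$$\limsup_{n\to\infty}\|y^n-\bar y\|_{L^2(Q)}^{1/n}=\limsup_{n\to\infty}\|y^n-\bar y\|_\infty^{1/n}=\rho .$$

**Proof** By Theorem 2(a), runs starting near $\bar y$ stay near it and converge, and both upper limits are at most $\rho$. Let $Z$ be the set of such starts for which the first upper limit is less than $\rho$.

We compare two runs, so $Y^n,U^n,\Lambda^n$ again denote differences. Let $\varepsilon_n$ denote quantities that tend to zero as $n\to\infty$ and are uniformly small if the neighborhood is small.

Now $\mathcal C$ is the subspace of functions supported in $\{a<\zeta<b\}$. Let $\mathcal P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto it, and define $K$ by $\langle Kv,h\rangle=N(\mathcal Pv,\mathcal Ph)$. Then $K$ is compact and self-adjoint, with norm $\rho$.

Apply Lemma 4(i) to each run. Outside a set of measure $\varepsilon_n$, $\Lambda^n$ vanishes on $\{a<\zeta<b\}$ and $U^n$ vanishes off it. Both are bounded by $Cs_{n-1}$. Hence (5.5), tested on $\mathcal C$, gives

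$$\|U^n-KU^{n-1}\|_*\le\varepsilon_ns_{n-2},\qquad n\ge2.\tag{5.11}$$

Let $X_1=\ker(K^2-\rho^2)\subset\mathcal C$, and let $\rho'\in(0,\rho)$ bound the norm of $K$ on $X_1^\perp$. Choose a bounded $v\in\mathcal C$ within $*$-distance $1/4$ of a unit vector of $X_1$. With $\eta=\rho'$ in (5.4), put

$$\sigma=\frac{\rho-\rho'}4,\qquad\beta'=\min\Big\{\frac{\sigma}{C_\eta},\ \frac{\rho}{16\|Sv\|_\infty}\Big\}.$$

Let $x_n$ be the norm of the $X_1$ component of $U^n$. Let $x_n'$ be the norm of the other component plus $\beta's_{n-1}$. By (5.11) and (5.4),

$$x_n\ge\rho x_{n-1}-\varepsilon_nx'_{n-1},\qquad x_n'\le(\rho'+\sigma+\varepsilon_n)x'_{n-1}+\sigma x_{n-1}.$$

So the inequality $x_n'\le x_n$ is preserved, provided $\varepsilon_n\le\sigma$.

Let $Y^0$ belong to the cone (5.8) built on this $v$, with $\beta$ small. As in (5.11), formula (5.2) shows that $\|U^1-tKv\|_*\le\rho t/8$ in a small neighborhood. Then $x_1\ge5\rho t/8$ and $x_1'\le\rho t/2$. It follows that $x_n\ge(\rho-\varepsilon_n)x_{n-1}$ for all $n\ge2$. Since $x_{n+1}\le C\|Y^n\|$, the two starts cannot both belong to $Z$.

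Write starts as $y'+tSv$, with $y'$ in a closed hyperplane complementary to $Sv$. No two points of $Z$ differ by an element of $\mathcal K$, so any two satisfy $\beta|t-\tilde t|\le\|y'-\tilde y'\|_\infty$. Thus $Z$ lies in the graph of a Lipschitz function on that hyperplane. ∎

## 6. Application to the Consecutive Method

The consecutive method of [1] divides the time interval into short windows and solves a problem of the form (1.1) on each. We treat each window as a problem in its own right.

We do not use the assertion of [1] that the window solutions merge into the solution of the original problem. On windows of length $T_2$ the costates are $O(T_2)$, so the merged control tends to $\pi(0)$ as $T_2\to0$. That assertion can therefore hold for all small $T_2$ only if $\pi(0)$ is optimal.

The contraction constant in [1, (1.48)] has order $T^{1/2}$. For the asymptotic factor the correct exponent is $5/2$.

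**Theorem 5** *Let $M=0$ and $\operatorname{ess\,sup}a<0<\operatorname{ess\,inf}b$. Fix the data on an interval $(0,T_0)$, and consider any stationary point of the problem restricted to $(0,T)$. For small $T$ the constraints are strictly inactive and $\rho\le CT^{5/2}$.*

*Suppose in addition that, for some $x_0\in\partial\Omega$, the functions $y_0$, $y_d$, $f_{yy}$ are continuous at $x_0$, $(0,x_0)$, $(0,x_0,y_0(x_0))$ respectively, and that*

$$\lambda:=\big(y_d(0,x_0)-y_0(x_0)\big)\,f_{yy}(0,x_0,y_0(x_0))\ne0 .$$

*Then $\rho\ge C^{-1}T^{5/2}$ for small $T$.*

**Proof** Lemma 1 gives $\|\bar y\|_\infty\le C$ and $|\bar p|\le CT$, uniformly in $T$. Hence for small $T$ the constraints are strictly inactive and $\mathcal C=L^2(\Sigma)$. By (2.3), $\rho\le\|w\|_\infty\|S\|^2/\alpha\le CT^{5/2}$.

For the lower bound, apply (2.2) first to $\bar y-y_0(x_0)$ and then to $\bar p-(T-t)(y_d(0,x_0)-y_0(x_0))$. For every fixed $L$, uniformly on $|x-x_0|\le L\sqrt T$, this shows that $\bar y=y_0(x_0)+o(1)$ and

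$$w=\lambda(T-t)+o(T)\qquad(T\to0).\tag{6.1}$$

Let $\Gamma_T=\{x\in\partial\Omega:|x-x_0|<\sqrt T\}$, whose measure is comparable to $T^{(k-1)/2}$. Let $v$ be the indicator of $(0,T)\times\Gamma_T$, and put $z=Sv$. Then $\|v\|_*^2\le CT^{(k+1)/2}$, and (2.2) gives

$$|z(t,x)|\le C\sqrt T\,e^{-|x-x_0|^2/(CT)}.\tag{6.2}$$

Testing the equation with $1$ gives $\int_\Omega z(t)=t|\Gamma_T|+O(T^{k/2+1})$. For $T/3<t<2T/3$ this is at least $C^{-1}T^{(k+1)/2}$. By (6.2), at least half of this mass lies in a ball of radius $C\sqrt T$. The Cauchy-Schwarz inequality then gives $\|z(t)\|^2\ge C^{-1}T^{k/2+1}$, and so

$$\int_Q(T-t)z^2\ge C^{-1}T^{k/2+3}.$$

By (6.1), (6.2) and $|w|\le CT$, we have $N(v,v)=\lambda\int_Q(T-t)z^2+o(T^{k/2+3})$. Hence $\rho\ge|N(v,v)|/\|v\|_*^2\ge C^{-1}T^{5/2}$. ∎

## 7. Examples

In both examples $M=0$.

**Example 1** The test problem of [1] has $\Omega=(0,1)^2$, $f(y)=5e^{-y^2}$, $y_d=1$, $a=-1$ and $b=1$. Corollary 1 applies, so the method is not locally superlinear on any window, whatever its length and initial state.

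On short windows $0<\rho<1$ and Theorem 4 applies. On the first window $y_0$ vanishes on the boundary, so $\lambda=-10$ and $\rho$ has exact order $T^{5/2}$.

The cubic rate reported in [1] therefore does not hold for the undiscretized method. Table 1 there is itself consistent with a linear rate. From its second to its seventh entry, the successive quotients of the state increments are approximately

$$0.0006,\quad0.0007,\quad0.0019,\quad0.0023,\quad0.0021 .$$

**Example 2** The set $F$ in Theorem 3 cannot be enlarged to include all times after the first free time.

Let $\Omega$ be the disk of radius $\sqrt2$, viewed as the hemisphere in Lambert's equal-area coordinates. Let $A$ be the nonnegative Laplace-Beltrami operator and $c=0$. The eigenvalues are $l(l+1)$, $l\ge0$.

Since $\sum_{l\ge1}1/(l(l+1))<\infty$, Müntz's theorem [16, Section 4.2] shows that the functions $e^{-2l(l+1)t}$ do not span a dense subspace of $L^1(5/4,7/4)$. So there is a nonzero bounded function $w_0$, supported in that interval, which is orthogonal to all of them.

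Take $T=2$, $y_0=0$, $a=-1$ and $b=1_{(0,1)}(t)$. Put

$$\bar p(t)=1_{(1,2)}(t)\sin^2\pi t,\qquad y_d=-\bar p',\qquad f(t,y)=\frac{w_0(t)}{\bar p(t)}(1-\cos y),$$

with $f=0$ for $t\notin(5/4,7/4)$. Then $(0,\bar p,0)$ is stationary, with $q=0$, $w=w_0$, $F=(0,1)$ and $\mathcal C=L^2((0,1)\times\partial\Omega)$.

For $v,h\in\mathcal C$ and $t>1$, the product $(Sv(t),Sh(t))$ is an absolutely convergent series in the functions $e^{-2l(l+1)(t-1)}$. Hence $N(v,h)=0$ and $\rho=0$. The method is locally superlinear, although $(\bar y-y_d)f_{yy}(\bar y)=\bar p'w_0/\bar p$ is nonzero on a set of positive measure.

## 8. Conclusions

Under (A1)-(A3), the linear order of quasilinearization for (1.1) is a property of each nondegenerate problem. Local superlinear convergence requires the pointwise condition (5.10). A single free boundary patch, however small, imposes this condition throughout the domain during the times when it is free. Shortening the windows reduces the factor, like $T^{5/2}$ under the hypotheses of Theorem 5, but does not change the order.

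Among fixed pointwise weights with fixed finite rank corrections, superlinear convergence requires the SQP weight at the free times. The results are local and concern the undiscretized method. They do not cover corrections that change with the iteration, such as full-memory quasi-Newton or Anderson acceleration.

## References

[1] Dehghan Nayyeri, M. and Vahidian Kamyad, A. (2014) A Consecutive Quasilinearization Method for the Optimal Boundary Control of Semilinear Parabolic Equations. *Applied Mathematics*, **5**.

[2] Tröltzsch, F. (1999) On the Lagrange-Newton-SQP Method for the Optimal Control of Semilinear Parabolic Equations. *SIAM Journal on Control and Optimization*, **38**, 294-312.

[3] Casas, E. and Mateos, M. (2025) Quadratic Convergence of an SQP Method for Some Optimization Problems with Applications to Control Theory. arXiv:2505.22750.

[4] Bellman, R. and Kalaba, R. (1965) Quasilinearization and Nonlinear Boundary-Value Problems. American Elsevier, New York.

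[5] Wang, H., Wu, D. and Yu, C. (2022) Solutions of Nonlinear Optimal Control Problems Using Quasilinearization and Fenchel Duality. arXiv:2201.07483.

[6] Messerer, F., Baumgärtner, K. and Diehl, M. (2021) Survey of Sequential Convex Programming and Generalized Gauss-Newton Methods. *ESAIM: Proceedings and Surveys*, **71**, 64-88.

[7] Baumgärtner, K., Messerer, F. and Diehl, M. (2023) Local Convergence Behaviour of Generalized Gauss-Newton Multiple Shooting, Single Shooting and Differential Dynamic Programming. arXiv:2301.04047.

[8] Isakov, V. (1991) Completeness of Products of Solutions and Some Inverse Problems for PDE. *Journal of Differential Equations*, **92**, 305-316.

[9] Feizmohammadi, A., Kian, Y. and Uhlmann, G. (2024) Partial Data Inverse Problems for Reaction-Diffusion and Heat Equations. arXiv:2406.01387.

[10] Lions, J.L. (1971) Optimal Control of Systems Governed by Partial Differential Equations. Springer, Berlin.

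[11] Chen, L., Jiang, Y., Liu, H. and Tao, L. (2026) Determining Schrödinger Potentials on Riemannian Manifolds. arXiv:2609.18711.

[12] The Anisotropic Calderón Problem and Its Linearizations from Local Boundary Measurements (2026). arXiv:2612.32591.

[13] ter Elst, A.F.M. and Wong, M.F. (2019) Hölder Kernel Estimates for Robin Operators and Dirichlet-to-Neumann Operators. arXiv:1910.07431.

[14] Ladyzenskaja, O.A., Solonnikov, V.A. and Ural'ceva, N.N. (1968) Linear and Quasi-Linear Equations of Parabolic Type. American Mathematical Society, Providence.

[15] Saut, J.-C. and Scheurer, B. (1987) Unique Continuation for Some Evolution Equations. *Journal of Differential Equations*, **66**, 118-139.

[16] Borwein, P. and Erdélyi, T. (1995) Polynomials and Polynomial Inequalities. Springer, New York.
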